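# The Optimality Gap Threshold in Gaussian Approximation for Asynchronous Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the optimality gap $\kappa$ can be before the central limit theorem for Polyak–Ruppert averaged asynchronous Q-learning fails. For step sizes of order $k^{-\omega}$, $\omega\in(1/2,1)$, and $n$ samples, the gap contributes a term of exact order $\kappa^{1-2/\omega}n^{-1/2}$ to the Gaussian approximation error over hyper-rectangles. The lower bound holds for every uniformly ergodic instance with non-degenerate noise. With the other parameters fixed, the approximation is therefore valid if and only if $\kappa\gg n^{-\omega/(4-2\omega)}$. We also find the worst-case dependence of this term on the horizon $H$. Finally, we show that the worst-case error of the last iterate at a small step size $\alpha$ is $H\sqrt\alpha+\min\{H^{3/2}\sqrt\alpha,\,H^2\alpha/\kappa\}$, up to logarithmic factors.

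## 1 Introduction

Q-learning [19] estimates the optimal action-value function $Q^\star$ of a discounted Markov decision process (MDP). This function solves
$$Q^\star=r+\gamma PV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).$$
The asynchronous algorithm reads one trajectory and changes one entry of its estimate $Q_t$ per transition. Confidence regions for $Q^\star$ rest on the central limit theorem
$$\sqrt n\,\bar\Delta_n\xrightarrow{d}\mathcal N(0,\Sigma_\infty),\qquad \bar\Delta_n=\frac1n\sum_{t=1}^n(Q_t-Q^\star).\tag{1}$$

Rubtsov, Samsonov, Ulyanov and Naumov [13] bounded the error in (1) over hyper-rectangles by $n^{-1/6}$, up to logarithms. Liu [10] has since shown that $n^{-1/4}$ is the best rate for polynomial step sizes in Wasserstein distance. Both proofs need the maximum over actions to be nearly linear around $Q^\star$. In [13] this is ensured by a gap $\kappa$ between the best and the second-best action. Up to logarithms, the price is the term
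$$\frac{t_{\rm mix}^2}{(1-\gamma)^6\mu_{\min}^4}\cdot\frac1{\kappa\,n^{\omega-1/2}}\tag{2}$$
in [13, Lemma 5], where $t_{\rm mix}$ and $\mu_{\min}$ are the mixing time and the minimal occupancy of the trajectory. The analysis in [10] has the same factor $\kappa^{-1}n^{1/2-\omega}$, with $\kappa^{-1}$ absorbed into the constant. When two actions are nearly tied, this term dominates both bounds.

We find its true size. At time $t$ the iterates fluctuate on the scale $t^{-\omega/2}$. While this exceeds $\kappa$, the maximum overestimates by an amount of the same order. The overestimation stops near $t=\kappa^{-2/\omega}$, but its total, of order $\kappa^{1-2/\omega}$, stays in the sum in (1).

**Contributions.** Write $H=(1-\gamma)^{-1}$.

- We prove that the gap contributes exactly the order $\kappa^{1-2/\omega}n^{-1/2}$ to the approximation error, on every instance satisfying our assumptions (Theorem 1). This gives a necessary and sufficient condition for Gaussian approximation when the gap vanishes.
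- We show that the prefactor in (2) becomes $H^{2/\omega}$, up to logarithms, with no $t_{\rm mix}$ or $\mu_{\min}$. An example attains this power of $H$ (Theorem 2).
- We determine the worst-case error of the last iterate as a function of the step size, the horizon and the gap (Theorem 3). A regime of order $H^2\alpha/\kappa$ connects the known rates for policy evaluation and for tied actions.

**Related works.** Limit theorems for averaged Q-learning appear in [8, 9, 10, 13]. Martingale central limit theorems over rectangles, the other topic of [13], have been sharpened in [15]. The lower bound of [10] uses an MDP with one action, so it does not involve the gap.

Overestimation is a classical phenomenon [16]. With tied actions it produces a bias of order $\sqrt\alpha$ [20] and the sample complexity $H^4/\varepsilon^2$ [6]. The best asynchronous upper bound of this order that we know is due to Peng [12]. Hirano and Porter [4] showed that non-differentiable functionals admit no regular estimators. That obstruction concerns gaps of order $n^{-1/2}$, far below our threshold.

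The closest work is Wang [18]. For the last iterate of synchronous Q-learning on a fixed MDP with rescaled linear steps, he identifies the limit of the difference between Q-learning and evaluation of the optimal policy. He also gives a two-armed bandit on which its mean is at least of order $1/\kappa$. This agrees with our exponent at the excluded endpoint $\omega=1$.

Several of our tools come from earlier work. Comparison with evaluation of the optimal policy is used in [5, 12, 17, 18]. Peng [11, 12] uses excursions read backwards in time. In [12] he also uses deterministic envelopes, and a concave function of $Q^\star$ that encodes the total variance bound of [1]. Our Lemma 1 turns these ideas into an exponential moment bound in which each action is weighted by its gap. The gap-free part of our rate is that of [10], and we follow [10, 14] in keeping the exact averaging weights.

**Notations.** We write $\|\cdot\|$ for the supremum norm and its operator norm, and $\|X\|_p=\mathsf E^{1/p}\|X\|^p$. The vectors $\mathbf e_z$ form the standard basis, and $\Phi$ is the standard normal distribution function. The distance $d_K$ is the largest difference of probabilities over hyper-rectangles.

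The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. The symbols $c_\Theta,C_\Theta,\lesssim_{pr},\asymp_{pr}$ refer to constants that depend only on the parameter list $\Theta$ defined below, **and never on $\kappa$, $n$, $t$ or $p$**. We write $L_n$ for a quantity $C_\Theta\log^an$, where $a$ depends only on $\omega$. All of these may change from line to line.

## 2 Main results

### 2.1 Setting and assumptions

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $\gamma\in(0,1)$. A fixed behavior policy generates the pairs $z_t=(s_t,a_t)$ from an arbitrary initial law. With $V_t(s)=\max_aQ_t(s,a)$, the algorithm sets
$$Q_{t+1}(z_t)=(1-\alpha_t)Q_t(z_t)+\alpha_t\big(r(z_t)+\gamma V_t(s_{t+1})\big)\tag{3}$$
and keeps the other entries.

**A1.** There are $S$ states and $A\ge2$ actions. Rewards are deterministic and lie in $[0,1]$. The initial table is deterministic, with $0\le Q_0\le H$.

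**A2.** The kernel $K$ of $(z_t)$ has a stationary law $\mu$ with $\mu(z)\ge\mu_{\min}>0$, and $d_{\rm tv}(K^t(z,\cdot),\mu)\le4^{-\lfloor t/t_{\rm mix}\rfloor}$ for all $z$ and $t$.

**A3.** $\alpha_t=c_0(t+k_0)^{-\omega}$, where $\omega\in(1/2,1)$, $k_0\ge1$ and $0<\alpha_0\le1$.

**A4.** The optimal policy $\pi^\star$ is unique. We set
$$\kappa=\min\Big\{1,\ \min_s\min_{a\ne\pi^\star(s)}\big(V^\star(s)-Q^\star(s,a)\big)\Big\}>0.$$

**A5.** $\sigma^2(z):=\gamma^2\operatorname{Var}_{s'\sim P(\cdot|z)}V^\star(s')\ge\sigma_0^2>0$ for all $z$.

Put $d=SA$, $\ell=\log(edH)$ and
$$\Theta=(d,\gamma,t_{\rm mix},\mu_{\min},\sigma_0,c_0,k_0,\omega).$$
Let $P^\star$ be the transition matrix on pairs under $\pi^\star$, and let $D_\mu=\operatorname{diag}(\mu)$. Define
$$G=D_\mu(I-\gamma P^\star),\qquad\Sigma_\varepsilon=\operatorname{diag}\big(\mu(z)\sigma^2(z)\big),\qquad\Sigma_\infty=G^{-1}\Sigma_\varepsilon G^{-\top}.$$
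Assumption A5 says that $\Sigma_\infty$ is non-singular, which is also needed in [10, 13]. Since $\|G\|\le2$ and $\|G^{-1}\|\le H/\mu_{\min}$, we have $c_\Theta I\preceq\Sigma_\infty\preceq C_\Theta I$. We write $\underline\sigma^2=\min_z\Sigma_\infty(z,z)$.

### 2.2 Gaussian approximation with a small gap

For $n\ge3$, let
$$\mathsf d_n=d_K\big(\sqrt n\,\bar\Delta_n,\mathcal N(0,\Sigma_\infty)\big),\qquad\theta_n=\frac{\kappa^{1-2/\omega}}{\sqrt n},\qquad\rho_n=L_n\big(n^{\omega-1}+n^{1/2-\omega}\big).$$
The quantity $\rho_n$ does not depend on the gap.

**Theorem 1.** *Under A1–A5, for all $n\ge3$,*
$$c_\Theta\min\{1,\theta_n\}-\rho_n\ \le\ \mathsf d_n\ \le\ C_\Theta\,\theta_n+\rho_n.$$
*Along any sequence of instances with common $\Theta$ and gaps $\kappa_n$,*
$$\mathsf d_n\to0\quad\text{if and only if}\quad\kappa_n\,n^{\omega/(4-2\omega)}\to\infty.$$
*If $\kappa_n\,n^{\omega/(4-2\omega)}\to0$, then $\mathsf d_n\to1$.*

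The proof compares $Q_t$ with the *oracle recursion* $\tilde Q_t$. It starts from $Q_0$, uses the same trajectory, and follows (3) with $V_t(s_{t+1})$ replaced by $\tilde Q_t(s_{t+1},\pi^\star(s_{t+1}))$. Set
$$\Delta_t=Q_t-Q^\star,\qquad\tilde\Delta_t=\tilde Q_t-Q^\star,\qquad\delta_t=Q_t-\tilde Q_t,\qquad B_n=\sum_{t=1}^n\delta_t.$$
By induction, $\delta_t\ge0$ entrywise.

When $\kappa<1$, fix a state $s_\circ$ attaining the minimum in A4 and a pair $z_\circ$ maximizing $P(s_\circ|z)$. Put $p_\circ=\gamma P(s_\circ|z_\circ)$ and $\mathcal A_\circ=\{a:V^\star(s_\circ)-Q^\star(s_\circ,a)\le\kappa\}$. Define
$$v=\mathsf E\max_{a\in\mathcal A_\circ}Z(s_\circ,a),\qquad Z\sim\mathcal N(0,\Xi),\qquad\Xi=\int_0^\infty e^{-xG}\Sigma_\varepsilon e^{-xG^\top}dx.$$
Stationarity gives $p_\circ\ge\gamma\mu_{\min}$, and Lemma 5 gives $v\asymp_{pr}1$.

**Proposition 1.** *Under A1–A5, with probability at least $1-C_\Theta/n$,*
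$$\|B_n\|\le\frac C{1-\omega}(c_0H^2\ell)^{1/\omega}\kappa^{1-2/\omega}+L_n,\tag{4}$$
*and, if $\kappa<1$,*
$$B_n(z_\circ)\ge c\,p_\circ\min\big\{v\sqrt{c_0}\,n^{1-\omega/2},\ (c_0v^2)^{1/\omega}\kappa^{1-2/\omega}\big\}-L_n.\tag{5}$$

**Proposition 2.** *Under A1–A5, $d_K\big(n^{-1/2}\sum_{t=1}^n\tilde\Delta_t,\ \mathcal N(0,\Sigma_\infty)\big)\le\rho_n$.*

The propositions are proved in Appendices C and D.

*Proof of Theorem 1.* We have $\sqrt n\,\bar\Delta_n=n^{-1/2}\sum_t\tilde\Delta_t+n^{-1/2}B_n$. By Nazarov's inequality [2], moving all faces of a hyper-rectangle by at most $x$ changes its $\mathcal N(0,\Sigma_\infty)$ measure by at most $Cx\sqrt{\log d}/\underline\sigma$. Hence (4) and Proposition 2 give
$$\mathsf d_n\le\frac{C\sqrt{\log d}}{1-\omega}\cdot\frac{(c_0H^2\ell)^{1/\omega}}{\underline\sigma}\,\theta_n+\rho_n.\tag{6}$$

If $\kappa=1$, then $\theta_n\le\rho_n$ and the lower bound is trivial. Otherwise put $\sigma_\circ^2=\Sigma_\infty(z_\circ,z_\circ)$ and
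$$m_n=c\,p_\circ\min\big\{v\sqrt{c_0}\,n^{(1-\omega)/2},\ (c_0v^2)^{1/\omega}\theta_n\big\}.$$
By (5) and Proposition 2, for every $x$,
$$\mathsf P\big(\sqrt n\,\bar\Delta_n(z_\circ)\le x\big)\le\Phi\big((x-m_n)/\sigma_\circ\big)+\rho_n.\tag{7}$$
Taking $x=m_n/2$ yields
$$\mathsf d_n\ge2\Phi\big(m_n/(2\sigma_\circ)\big)-1-\rho_n.\tag{8}$$
Since $m_n/\sigma_\circ\gtrsim_{pr}\min\{n^{(1-\omega)/2},\theta_n\}$, all the claims follow from (6) and (8). ∎

**Discussion.** The table specializes Theorem 1 to the exponents chosen in [13] and [10]. The first and last rows ignore logarithms.

| | $\omega=2/3$ | $\omega=3/4$ |
|---|---|---|
| The term (2) vanishes when | $\kappa\gg n^{-1/6}$ | $\kappa\gg n^{-1/4}$ |
| $\mathsf d_n\to0$ exactly when | $\kappa\gg n^{-1/4}$ | $\kappa\gg n^{-3/10}$ |
| The rate $n^{-1/6}$, respectively $n^{-1/4}$, holds exactly when | $\kappa\gtrsim n^{-1/6}$ | $\kappa\gtrsim n^{-3/20}$ |

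Thus the rate $n^{-1/6}$ of [13] persists down to the gap at which (2) becomes vacuous, and no further.

The threshold is later than the time needed to learn $\pi^\star$. Suppose that $\kappa^{-2/\omega}\ll n\ll\kappa^{2-4/\omega}$. By Theorem 3 below, the greedy policy of $Q_n$ is optimal with probability tending to one. Yet by (7), the Gaussian confidence interval for $Q^\star(z_\circ)$ has coverage tending to zero, even if the true variance is used.

### 2.3 Dependence on the horizon

For $H\ge4$, $A\ge2$, $\kappa\in(0,1/2]$ and $f\in[1/H,1/4]$, define the instance $\mathcal M(f,\kappa)$ as follows. The states are $0,1,\dots,A,\dagger$, the actions are $1,\dots,A$, and the behavior policy is uniform.

| State | Transition under action $a$ (otherwise stay) | Reward, $a=1$ | Reward, $a\ge2$ |
|---|---|---|---|
| $0$ | to state $a$ with probability $1/2$ | $1/2$ | $1/2-\kappa$ |
| $i\in\{1,\dots,A\}$ | to $0$ with probability $f$, to $\dagger$ with probability $1/H$ | $1$ | $1/2$ |
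| $\dagger$ | to $0$ with probability $1/H$ | $1/2$ | $0$ |

The only close decision is at state $0$, and $f$ controls how often it is faced. A smaller $f$ makes the decision rarer, but makes the estimates being compared noisier. By Lemma 7, this instance satisfies A1, A2, A4 and A5 with gap $\kappa$, and $\Theta$ can be chosen independently of $f$ and $\kappa$.

**Theorem 2.** *Under A1–A5, the bound (6) holds. Conversely, on $\mathcal M(1/H,\kappa)$, for all $n\ge3$,*
$$\mathsf d_n\ge c\min\Big\{1,\ \frac{(c_0H^2\log A)^{1/\omega}}{\underline\sigma}\,\theta_n\Big\}-\rho_n.$$

*Proof.* The bound (6) was proved above. For the example, $p_\circ=\gamma/2$, and Lemma 7 gives $v^2\gtrsim H^2\log A$ and $\sigma_\circ\asymp\underline\sigma$. For $n\ge C_\Theta$ we have $v\sqrt{c_0}\,n^{(1-\omega)/2}\ge\sigma_\circ$, so (8) gives the claim. Smaller $n$ are covered by enlarging the constant in $\rho_n$. ∎

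**Discussion.** The powers of $c_0$, $H$, $\kappa$ and $n$ in the gap term of (6) are therefore optimal. If $A\ge H$, then $\ell\asymp\log A$ in the example, and the two gap terms differ only by a factor of order $\sqrt{\log d}/(1-\omega)$. Mixing and exploration enter this term only through the normalization $\underline\sigma$. We do not track how $\rho_n$ depends on $\Theta$, and in particular on $d$.

### 2.4 Gap-dependent moment bounds

For a sufficiently large absolute constant $C$, put
$$\mathsf T_{t,p}=\frac C{\mu_{\min}}\Big(\frac H{\alpha_t}+t_{\rm mix}(H\log d+p)\Big),\qquad\mathcal R_{t,p}=H\exp(-t/\mathsf T_{t,p}).$$

**Theorem 3.** *(a) Under A1–A4, for all $t\ge1$ and $p\ge1$,*
$$\|\Delta_t\|_p\lesssim H\sqrt{\alpha_t(p+\ell)}+\min\Big\{H^{3/2}\sqrt{\alpha_t\ell},\ \frac{H^2\alpha_t\ell}\kappa\Big\}+\mathcal R_{t,p}.$$
*The same bound holds for $\tilde\Delta_t$.*

*(b) Let $H\ge4$, $A\ge2$, and assume A3. There is $t_0=t_0(H,A,c_0,k_0,\omega)$ such that, for all $t\ge t_0$ and $\kappa\in(0,1/2]$, some instance $\mathcal M(f,\kappa)$ satisfies*
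$$\mathsf E\|\Delta_t\|\gtrsim H\sqrt{\alpha_t\log A}+\min\Big\{H^{3/2}\sqrt{\alpha_t\log A},\ \frac{H^2\alpha_t\log A}\kappa\Big\}.$$

Parts (a) and (b) are proved in Appendices A and E.

**Discussion.** The moment bound of [13, Theorem 3] has order $p\,t_{\rm mix}H^{5/2}\mu_{\min}^{-3/2}\sqrt{\alpha_t}$, up to logarithms. Theorem 3 shows that, for large $t$ and up to logarithms, the worst case is
$$\begin{cases}H^{3/2}\sqrt{\alpha_t},&\kappa\le\sqrt{H\alpha_t},\\ H^2\alpha_t/\kappa,&\sqrt{H\alpha_t}\le\kappa\le H\sqrt{\alpha_t},\\ H\sqrt{\alpha_t},&\kappa\ge H\sqrt{\alpha_t}.\end{cases}$$
For $A\ge H$, $p=1$ and large $t$, the two parts match up to absolute constants. The outer rates are those of [6] for Q-learning and for policy evaluation. The middle regime and its two boundaries are new.

The proof of (a) is valid for every $\omega\in[0,1]$. With a suitable constant step, accuracy $\varepsilon\le1$ is therefore reached with high probability after
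$$\widetilde O\Big(\frac{H^3}{\mu_{\min}\varepsilon^2}\min\Big\{H,\ 1+\frac\varepsilon\kappa\Big\}+\frac{Ht_{\rm mix}}{\mu_{\min}}\Big)$$
transitions. This improves the leading term of [6, 12] as soon as $\kappa\gg\varepsilon/H$. It gives the minimax exponent $H^3$ for unmodified Q-learning once $\kappa\ge\varepsilon$. The second term is that of [6], and it is smaller in [12].

## 3 Conclusion

With the other parameters fixed, averaged asynchronous Q-learning obeys the Gaussian approximation (1) exactly when $n\gg\kappa^{2-4/\omega}$. The cause is an accumulated overestimation whose worst-case size is $\kappa(c_0H^2/\kappa^2)^{1/\omega}$, up to logarithms. Two questions remain open here: the sharp dependence of the gap-free term $\rho_n$ on the horizon, and the smallest $t_0$ for which Theorem 3(b) holds.

## References

1. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
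2. V. Chernozhukov, D. Chetverikov, K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696.
3. P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
4. K. Hirano, J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica* 80, 2012.
5. D. Lee. Sign-separated asymmetric finite-time error analysis of Q-learning. arXiv:2605.16103.
6. G. Li, C. Cai, Y. Chen, Y. Wei, Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research* 72, 2024.
7. G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Sample complexity of asynchronous Q-learning: sharper analysis and variance reduction. *IEEE Trans. Inform. Theory* 68, 2022.
8. X. Li, W. Yang, J. Liang, Z. Zhang, M. I. Jordan. A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*, 2023.
9. X. Liu. Central limit theorems for asynchronous averaged Q-learning. arXiv:2509.18964.
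10. X. Liu. Sharp Gaussian approximation for Q-learning. arXiv:2611.19850.
11. Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
12. Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901.
13. A. Rubtsov, S. Samsonov, V. Ulyanov, A. Naumov. Gaussian approximation for asynchronous Q-learning. arXiv:2604.07323.
14. M. Sheshukova et al. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. arXiv preprint, 2025.
15. Z.-Y. Su, X. Sun. Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
16. H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.
17. M. J. Wainwright. Stochastic approximation with cone-contractive operators: sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265.
18. S. Wang. Understanding the asymptotic transience of Q-learning via distributional expansion. arXiv:2611.14926.
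19. C. Watkins, P. Dayan. Q-learning. *Machine Learning* 8, 1992.
20. Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.

## Appendix A. Proof of Theorem 3(a)

Both $Q$ and $\tilde Q$ are cases of the recursion
$$X_{k+1}(z_k)=(1-\alpha_k)X_k(z_k)+\alpha_k\Big(r(z_k)+\gamma\max_{a\in\mathcal A(s_{k+1})}X_k(s_{k+1},a)\Big),\tag{9}$$
with non-empty sets $\mathcal A(s)\subseteq\mathcal A$. It preserves $[0,H]^d$, so $\|X_{k+1}-X_k\|\le\alpha_kH$. The table $X_k$ is measurable with respect to $\mathcal F_k=\sigma(z_0,\dots,z_k)$. Let $X^\star\in[0,H]^d$ solve $X^\star=r+\gamma PV$, where $V(s)=\max_{a\in\mathcal A(s)}X^\star(s,a)$.

### A.1 Exponential moments

**Lemma 1.** *Run (9) on $[m,t]$ from $X_m=X^\star$ and $z_m\sim\mu$. Suppose that $0\le\alpha_j-\alpha_{j+1}\le\mu_{\min}\alpha_m\alpha_t$ for $m\le j<t$. For $0<\lambda\le1/(\alpha_mH)$ put*
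$$h=\max_s\log\sum_{a\in\mathcal A(s)}e^{-\lambda(V(s)-X^\star(s,a))/2}.$$
*Then, for every $z$,*
$$\mathsf E\,e^{\lambda(X_t(z)-X^\star(z))}\le\exp\big(Hh+\alpha_mH^2(2\lambda^2+8\lambda)\big).$$

*Proof.* **Step 1: a concave change of reference point.** Let $\beta=\lambda\alpha_m$ and $\psi(x)=\beta^{-1}\log(1+\beta x)$. On $[0,H]$ we have $\psi'\ge1/2$ and $0\le x-\psi(x)\le\beta H^2/2$. Define
$$Y_k=X_k-\psi(X^\star)\ \ge\ X_k-X^\star,\qquad\xi(z,s)=r(z)+\gamma\psi(V(s))-\psi(X^\star(z))\in[-H,H].$$
If $z_j=z$ and $s_{j+1}=s$, then (9) and $\psi'\ge1/2$ give
$$Y_{j+1}(z)\le(1-\alpha_j)Y_j(z)+\alpha_j\xi(z,s)+\alpha_j\gamma\max_{a\in\mathcal A(s)}\Big(Y_j(s,a)-\frac{V(s)-X^\star(s,a)}2\Big).\tag{10}$$
For $s'\sim P(\cdot|z)$, the inequality $(1+x)^\gamma\le1+\gamma x$ and the Bellman equation give
$$\mathsf E\,e^{\beta\xi(z,s')}\le e^{\beta r(z)}\,\frac{1+\beta\gamma PV(z)}{1+\beta X^\star(z)}=e^{\beta r(z)}\Big(1-\frac{\beta r(z)}{1+\beta X^\star(z)}\Big)\le e^{\beta^2H}.\tag{11}$$

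Set $\eta=\beta H+3\alpha_mH$ and $\Lambda=H(h+\beta H+2\lambda\eta)$. We prove by induction on $k\in[m,t]$ that
$$\mathsf E\big[e^{\lambda Y_k(z)}\mid z_k=z\big]\le e^\Lambda\quad\text{for all }z.\tag{12}$$
The case $k=m$ holds because $\lambda Y_m\le\lambda\beta H^2/2\le\Lambda$.

**Step 2: changing the conditioning.** If (12) holds at all times before $j$, then
$$\mathsf E\big[e^{\lambda Y_j(z')}\mid z_j=z\big]\le e^{\Lambda+\beta H}\quad\text{for all }z,z'.\tag{13}$$
To see this, condition also on the time $i$ of the last visit to $z'$ in $[m,j)$. Then $Y_j(z')=Y_{i+1}(z')\le Y_i(z')+\alpha_mH$. The conditioning event is the intersection of $\{z_i=z'\}$ with an event determined by $z_{i+1},\dots,z_j$. By the Markov property, $Y_i$ has the same law under it as under $\{z_i=z'\}$, so (12) applies. If there is no such visit, then $Y_j(z')=Y_m(z')$.

**Step 3: the induction.** Extend the stationary chain to all integer times and condition on $z_k=z$. Let $k-\tau$ be the previous visit to $z$, and let $s'=s_{k-\tau+1}$. By stationarity, $(\tau,s')$ has the joint law of the return time and the first successor state of the chain started at $z$. In particular, $s'\sim P(\cdot|z)$ and $\mathsf E\tau=1/\mu(z)$.

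Condition further on $(\tau,s')$, and put $j=\max\{m,k-\tau\}$ and $\xi=\xi(z,s')$. Suppose first that $k-\tau\ge m$. Then $Y_k(z)=Y_{j+1}(z)$, and $Y_j$ has its conditional law given $z_j=z$. Apply Hölder's inequality to (10) with weights $1-\alpha_j$ and $\alpha_j\gamma$, and bound the exponential of the maximum by a sum. By (12) and (13),
$$\begin{aligned}\log\mathsf E\big[e^{\lambda Y_k(z)}\mid z_k=z,\tau,s'\big]&\le\lambda\alpha_j\xi+(1-\alpha_j)\Lambda+\alpha_j\gamma(\Lambda+\beta H+h)\\&\le\Lambda+\lambda\alpha_j\xi-\lambda\alpha_k\eta.\end{aligned}\tag{14}$$
If $k-\tau<m$, the final bound in (14) still holds. Indeed, its right side is at least $H\lambda\eta\ge\lambda\beta H^2\ge\lambda Y_m(z)$.

It remains to average over $(\tau,s')$. The step-size condition gives
$$\mathsf E(\alpha_j-\alpha_k)\le\mu_{\min}\alpha_m\alpha_t\,\mathsf E\tau\le\alpha_m\alpha_k.$$
Also $|\lambda\alpha_m\xi|\le1$. The mean value theorem, Jensen's inequality and (11) yield
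$$\mathsf E\,e^{\lambda\alpha_j\xi}\le\mathsf E\,e^{\lambda\alpha_k\xi}+3\lambda H\alpha_m\alpha_k\le e^{\lambda\alpha_k\beta H}+3\lambda H\alpha_m\alpha_k\le e^{\lambda\alpha_k\eta}.$$
With (14), this proves (12). The lemma follows from (13) at time $t$, because $\Lambda+\beta H\le Hh+\alpha_mH^2(2\lambda^2+8\lambda)$. ∎

### A.2 Forgetting the initial table

**Lemma 2.** *For $m\le t$ there is $U_{m,t}\in[0,1]$, a function of $z_m,\dots,z_{t-1}$, such that any two solutions of (9) on $[m,t]$ driven by the same trajectory satisfy $\|X_t-X_t'\|\le U_{m,t}\|X_m-X_m'\|$. For $p\ge1$,*
$$\mathsf E^{1/p}[U_{m,t}^p\mid\mathcal F_m]\le2\exp\big(-2(t-m)/\mathsf T_{t,p}\big).$$

*Proof.* The distance between the solutions never increases. Call an interval in $[m,t)$ good if every pair is visited at least $1/\alpha_t$ times in it. Let $x$ be the distance at the start of a good interval. A visit to $z$ at a time $j$ in this interval replaces $|X(z)-X'(z)|-\gamma x$ by at most $1-\alpha_j$ times its value. So the distance at the end is at most
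$$\gamma x+(1-\gamma)x/e\le xe^{-1/(2H)}.$$
Take $U_{m,t}=e^{-J/(2H)}$, where $J$ is the largest number of disjoint good intervals.

We use [7, Lemma 8]. It states that if $b\ge Ct_{\rm mix}\mu_{\min}^{-1}\log(4d/\epsilon)$, then from any starting point, with probability at least $1-\epsilon$, every $z$ is visited at least $b\mu(z)/2$ times in $b$ steps. Put $y=e^{-p/(4H)}$ and $\epsilon=y/2$. Take the least such integer $b$ with $b\ge2/(\alpha_t\mu_{\min})$, so that $8Hb\le\mathsf T_{t,p}$.

Cut $[m,t)$ into blocks of length $b$. Each is good with conditional probability at least $1-\epsilon$. Since $y^2+\epsilon(1-y^2)\le y$, we get $\mathsf E[U_{m,t}^p\mid\mathcal F_m]\le y^{\lfloor(t-m)/b\rfloor}$, which implies the claim. ∎

### A.3 Completion of the proof

Let $X$ be $Q$ or $\tilde Q$. If $t<\mathsf T_{t,p}$, the bound is trivial because $\|X_t-Q^\star\|\le H$. Otherwise put $m=\lfloor t/2\rfloor$. Then
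$$\alpha_m\le2\alpha_t,\qquad\alpha_j-\alpha_{j+1}\le2\alpha_m/t\le\mu_{\min}\alpha_m\alpha_t\quad(j\ge m).$$
Moreover, A2 gives $\mathsf P(z_m=z)\le2\mu(z)$ for all $z$. Let $X'$ be the copy of $X$ restarted from $Q^\star$ at time $m$. By Lemma 2, $\|X_t-X_t'\|_p\le2\mathcal R_{t,p}$.

Lemma 1 controls the upper deviations of $X'_t$. For the lower deviations, note that $Q'\ge\tilde Q'$, and that $H-\tilde Q'$ solves (9) with reward $1-r$ and $\mathcal A(s)=\{\pi^\star(s)\}$. Summing over coordinates and signs gives, for $0<\lambda\le1/(2\alpha_tH)$,
$$\mathsf E\,e^{\lambda\|X_t'-Q^\star\|}\le4d\exp\big(Hh(\lambda)+\alpha_tH^2(4\lambda^2+16\lambda)\big),\tag{15}$$
where $h(\lambda)=\log(1+(A-1)e^{-\lambda\kappa/2})$. Markov's inequality and integration of the tail give
$$\|X_t'-Q^\star\|_p\le\frac{Hh(\lambda)+\log(4d)+p}\lambda+\alpha_tH^2(4\lambda+16).$$
This also holds for larger $\lambda$, where the right side exceeds $H$. We make two choices.

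- For $\lambda=\sqrt{(p+\ell)/(\alpha_tH^2)}+2\ell/\kappa$ we have $Hh(\lambda)\le HAe^{-\ell}\le1$. As $\kappa\le1$, the bound is $\lesssim H\sqrt{\alpha_t(p+\ell)}+H^2\alpha_t\ell/\kappa$.
- For $\lambda=\sqrt{(p+H\ell)/(\alpha_tH^2)}$ we use $h(\lambda)\le\ell$ and $\min\{H,\alpha_tH^2\}\le H^{3/2}\sqrt{\alpha_t}$. The error is then $\lesssim H\sqrt{\alpha_t(p+H\ell)}$.

The smaller of the two proves Theorem 3(a). ∎

Since $\mathsf T_{t,p}\lesssim_{pr}t^\omega+p$, we have $\mathcal R_{t,p}\le H(e^{-c_\Theta t^{1-\omega}}+e^{-c_\Theta t/p})$. Consequently,
$$\|\Delta_t\|_p+\|\tilde\Delta_t\|_p\lesssim_{pr}\sqrt{p\,\alpha_t},\qquad\mathcal R_{t,1}\le He^{-c_\Theta t^{1-\omega}}.\tag{16}$$

**Lemma 3.** *If $x_t:=\kappa^2/(\alpha_tH^2)\ge1536\,\ell$, then*
$$\mathsf E(\|\Delta_t\|-\kappa/4)_+\le\frac\kappa H\,e^{-x_t/1536}+3\mathcal R_{t,1}.$$

*Proof.* We may assume $t\ge\mathsf T_{t,1}$. Take $\lambda=\kappa/(96\alpha_tH^2)$ in (15). Then $\lambda\ge\lambda\kappa\ge2\ell$, so $Hh(\lambda)\le1$ and $\alpha_tH^2(4\lambda^2+16\lambda)\le\lambda\kappa/8$. Using $y_+\le e^{\lambda y-1}/\lambda$, we get
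$$\mathsf E(\|Q_t'-Q^\star\|-\kappa/4)_+\le4d\lambda^{-1}e^{-\lambda\kappa/8}\le2d\kappa\,e^{-x_t/768}.$$
Now use $2dH\le e^\ell\le e^{x_t/1536}$ and $\mathsf E\|Q_t-Q_t'\|\le2\mathcal R_{t,1}$. ∎

## Appendix B. Linearization and concentration

Let $\Gamma_{j:k}=\prod_{i=j}^k(I-\alpha_iG)$, with empty products equal to $I$. The factors have non-negative entries and norm at most $1-\alpha_i\mu_{\min}/H$. Put $\Pi_{j,t}=\exp(-c_\Theta(t-j)\alpha_t)$ with $c_\Theta$ small. Then $\|\Gamma_{j+1:t-1}\|\lesssim\Pi_{j,t}$, and Lemma 2 gives $\mathsf E[U_{j,t}\mid\mathcal F_j]\le2\Pi_{j,t}$. For $0\le\nu\le3$,
$$\max_{j<t}\alpha_j^\nu\Pi_{j,t}\lesssim_{pr}\alpha_t^\nu,\qquad\sum_{j<t}\alpha_j^\nu\Pi_{j,t}\lesssim_{pr}\alpha_t^{\nu-1},\qquad\sum_{t\ge j}(t-j)^\nu\Pi_{j,t}\lesssim_{pr}\alpha_j^{-\nu-1}.\tag{17}$$
Indeed, $\alpha_j\le2\alpha_t$ when $j\ge t/2$, and $\Pi_{j,t}\le\exp(-c_\Theta t^{1-\omega})$ otherwise.

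Define
$$\varphi_t(s)=V_t(s)-Q_t(s,\pi^\star(s))\ge0,\qquad\varepsilon_t=\gamma\,\mathbf e_{z_t}\big(V^\star(s_{t+1})-PV^\star(z_t)\big),$$
$$M_t=\sum_{j<t}\alpha_j\Gamma_{j+1:t-1}\varepsilon_j,\qquad N_t=\gamma\sum_{j<t}\alpha_j\Gamma_{j+1:t-1}D_\mu P\varphi_j.$$
The $\varepsilon_t$ are martingale differences, so $\mathsf EM_t=0$.

**Lemma 4.** *For $p\ge2$,*
$$\|\Delta_t-M_t-N_t\|_p+\|\tilde\Delta_t-M_t\|_p\lesssim_{pr}p^2\alpha_t.\tag{18}$$
*For integers $0\le T_1<T$,*
$$\Big\|(I-\gamma P^\star)\sum_{T_1<t\le T}\mathsf E\delta_t-\gamma P\sum_{T_1<t\le T}\mathsf E\varphi_t\Big\|\lesssim_{pr}\sqrt T.\tag{19}$$

*Proof.* Let $b_t=r+\gamma PV_t-Q_t=\gamma P\varphi_t-(I-\gamma P^\star)\Delta_t$. Then (3) reads
$$\Delta_{t+1}=(I-\alpha_tG)\Delta_t+\alpha_t\big(\gamma D_\mu P\varphi_t+\varepsilon_t+\zeta_t\big),$$
$$\zeta_t=\gamma\,\mathbf e_{z_t}\big((V_t-V^\star)(s_{t+1})-P(V_t-V^\star)(z_t)\big)+(\mathbf e_{z_t}\mathbf e_{z_t}^\top-D_\mu)b_t.$$
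As in [13], we use the Poisson equation. By A2, the equation $g(z)-Kg(z)=\mathbf e_z\mathbf e_z^\top-D_\mu$ has a solution with $\|g(z)\|\lesssim t_{\rm mix}$. The last term of $\zeta_t$ equals
$$\big(g(z_{t+1})-Kg(z_t)\big)b_t+\big(g(z_t)b_t-g(z_{t+1})b_{t+1}\big)+g(z_{t+1})(b_{t+1}-b_t).$$
So $\zeta_j$ is the sum of three parts. We bound their contributions to $\sum_{j<t}\alpha_j\Gamma_{j+1:t-1}\zeta_j$.

- The first is a martingale difference of norm $\lesssim_{pr}\|\Delta_j\|$. By Burkholder's inequality, (16) and (17), it contributes $\lesssim_{pr}p\,(\sum_jp\,\alpha_j^3\Pi_{j,t})^{1/2}\lesssim_{pr}p^2\alpha_t$ in $L^p$.
- The second is a difference of consecutive bounded terms. The weights have norm $\lesssim_{pr}\alpha_t$, and consecutive weights differ by $\lesssim_{pr}\alpha_j^2\Pi_{j,t}$. Summation by parts gives a contribution $\lesssim_{pr}\alpha_t$.
- The third has norm $\lesssim_{pr}\alpha_j$ and contributes $\lesssim_{pr}\alpha_t$.

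Also $\|\Gamma_{0:t-1}\Delta_0\|\lesssim_{pr}\alpha_t$. The same argument applies to $\tilde Q$, with $\varphi=0$. This proves (18).

It follows that $\mathsf E\|\delta_t-N_t\|\lesssim_{pr}\alpha_t$ and $\mathsf E\|N_t\|\lesssim_{pr}\sqrt{\alpha_t}$. Sum the identity
$$GN_t=\gamma D_\mu P\varphi_t+\alpha_t^{-1}(N_t-N_{t+1})$$
over $T_1<t\le T$. By summation by parts, the last term contributes $\lesssim_{pr}T^{\omega/2}$ in expectation. Replacing $N_t$ by $\delta_t$ costs $\lesssim_{pr}T^{1-\omega}$. Both exponents are below $1/2$, and multiplication by $D_\mu^{-1}$ gives (19). ∎

**Lemma 5.** *Let $\kappa<1$. Then $v\asymp_{pr}1$, and for $t\ge C_\Theta$,*
$$\mathsf E\max_{a\in\mathcal A_\circ}M_t(s_\circ,a)\ge\tfrac34\,v\sqrt{\alpha_t}.$$

*Proof.* The bounds $\|e^{-xG}\|\le e^{-x\mu_{\min}/H}$ and $\|e^{xG}\|\le e^{2x}$, with A5, give $c_\Theta I\preceq\Xi\preceq C_\Theta I$. As $|\mathcal A_\circ|\ge2$, we get $v\asymp_{pr}1$.

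Suppose the inequality fails along a sequence of instances with common $\Theta$ and times $t\to\infty$. Pass to a subsequence on which $\mathcal S,\mathcal A,s_\circ,\mathcal A_\circ$ are constant and $\Xi$ converges. By (17), the martingale increments of $M_t/\sqrt{\alpha_t}$ are $\lesssim_{pr}\sqrt{\alpha_t}$. Their conditional covariances sum to $\sum_{j<t}F_j(z_j)$, where
$$F_j(z)=\alpha_t^{-1}\alpha_j^2\sigma^2(z)\,\Gamma_{j+1:t-1}\mathbf e_z\mathbf e_z^\top\Gamma_{j+1:t-1}^\top.$$
By (17), $\max_{j,z}\|F_j(z)\|\lesssim_{pr}\alpha_t$ and $\sum_j\max_z\|F_j(z)\|\lesssim_{pr}1$. Geometric mixing then gives $\|\sum_j(F_j(z_j)-\mu(F_j))\|_2\lesssim_{pr}\sqrt{\alpha_t}$.

The sum $\sum_j\mu(F_j)$ is a Riemann sum for $\Xi$. Indeed, fix $R$. Uniformly over $(t-j)\alpha_t\le R$, we have $\alpha_j/\alpha_t\to1$ and $\Gamma_{j+1:t-1}-e^{-(t-j)\alpha_tG}\to0$. The other indices contribute at most $C_\Theta e^{-c_\Theta R}$.

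By the martingale central limit theorem [3, Corollary 3.1], $M_t/\sqrt{\alpha_t}$ converges in law to $\mathcal N(0,\lim\Xi)$. Fix $a'\in\mathcal A_\circ$. Fatou's lemma, applied to the non-negative continuous function $y\mapsto\max_{a\in\mathcal A_\circ}y(s_\circ,a)-y(s_\circ,a')$, now gives a contradiction. ∎

**Lemma 6.** *For $T\ge1$ and $n\ge3$, with probability at least $1-1/n$, we have $\|B_T-\mathsf EB_T\|\le C_\Theta\sqrt{T\log n}$.*

*Proof.* Let $X$ be $Q$ or $\tilde Q$, and fix a coordinate $y$. Let $f_k(x,z)$ be the expectation of $\sum_{t=k}^TX_t(y)$ when the recursion starts from $X_k=x$ and $z_k=z$. By Lemma 2 and (17),
$$|f_k(x,z)-f_k(x',z)|\lesssim_{pr}\|x-x'\|/\alpha_k.$$

Next, run two chains from $z$ and $z'$ independently until they meet, after $\varsigma$ steps, and together afterwards. By A2, $\varsigma$ has a geometric tail with constants depending on $\Theta$. Up to the meeting time, two tables started from the same $x$ differ by at most $2H\alpha_k\varsigma$. Since $\alpha_k/\alpha_{k+\varsigma}\le1+\varsigma$,
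$$|f_k(x,z)-f_k(x,z')|\lesssim_{pr}\mathsf E\big[\alpha_k\varsigma(\varsigma+\alpha_{k+\varsigma}^{-1})\big]\lesssim_{pr}1.$$

As $\|X_k-X_{k-1}\|\le2H\alpha_k$, these two bounds show that the Doob martingale of $\sum_{t\le T}X_t(y)$ has increments at most $C_\Theta$. Apply Azuma's inequality to each coordinate of both recursions. ∎

## Appendix C. Proof of Proposition 1

### C.1 The upper bound (4)

Put $t_\kappa=(c_0H^2\ell/\kappa^2)^{1/\omega}$, so that $x_t\ge\ell\,(t/t_\kappa)^\omega$. We must show that $\|B_n\|\le C\kappa t_\kappa/(1-\omega)+L_n$. With $C_\Theta$ large, set
$$T_1=\lfloor1536^2\,t_\kappa\rfloor,\qquad T_2=\big\lceil C_\Theta\kappa^{-2/\omega}\log^{1/(1-\omega)}n\big\rceil>T_1,\qquad T=2T_2.$$
Lemma 3 applies to every $t>T_1$.

**Times $t\le T_1$.** Theorem 3(a) and (16) give
$$\sum_{t=1}^{T_1}\mathsf E\|\delta_t\|\le C\kappa\sum_{t=1}^{T_1}\big((t_\kappa/t)^{\omega/2}+(t_\kappa/t)^\omega\big)+C_\Theta\le\frac{C\kappa t_\kappa}{1-\omega}+C_\Theta.$$

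**Times $T_1<t\le T$.** By A4, $\|\varphi_t\|\le(2\|\Delta_t\|-\kappa)_+$. Combining (19), $\|(I-\gamma P^\star)^{-1}\|=H$ and Lemma 3,
$$\Big\|\sum_{T_1<t\le T}\mathsf E\delta_t\Big\|\le2\kappa\sum_{t\ge1}e^{-(t/t_\kappa)^\omega/1536}+C_\Theta\sqrt T\le C\kappa t_\kappa+C_\Theta\sqrt T.$$

**Times $T<t\le n$.** If this range is non-empty, then $1/\kappa\le n$. For $t\ge T_2$, Markov's inequality, Lemma 3 and (16) give
$$\mathsf P(\varphi_t\ne0)\le\mathsf P(\|\Delta_t\|>\kappa/2)\le4e^{-x_t/1536}+12n\mathcal R_{t,1}\le n^{-2}.$$
So with probability at least $1-1/n$, the table $Q$ follows the oracle recursion on $[T_2,n]$. On that event $\|\delta_t\|\le HU_{T_2,t}$. By Lemma 2,
$$\sum_{t>T}H\,\mathsf EU_{T_2,t}\le2\sum_{t>T}\mathcal R_{t,1}\le1/n.$$
Thus $\sum_{T<t\le n}\|\delta_t\|\le1$ with probability at least $1-2/n$.

**Conclusion.** If $n\le T$, then $0\le B_n\le B_T$. In both cases, Lemma 6 shows that with probability at least $1-3/n$,
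$$\|B_n\|\le\frac{C\kappa t_\kappa}{1-\omega}+C_\Theta\sqrt{T\log n}.$$
The last term is at most $L_n\kappa^{-1/\omega}\le L_n(\kappa t_\kappa)^{1/(2-\omega)}$. As $2-\omega>1$, Young's inequality bounds it by $\kappa t_\kappa+L_n$. ∎

### C.2 The lower bound (5)

Let $\bar T=\min\{n,\ (c_0v^2/(16\kappa^2))^{1/\omega}\}$ and $T=\lfloor\bar T\rfloor$. Up to an absolute factor, the minimum in (5) equals $v\sqrt{c_0}\,\bar T^{1-\omega/2}$. We may assume $\bar T\ge1$, since otherwise $B_n\ge0$ suffices.

Put
$$w_t(s)=\varphi_t(s)+\delta_t(s,\pi^\star(s))=V_t(s)-\tilde Q_t(s,\pi^\star(s))\ge0.$$
By (19) with $T_1=0$, we have $\|\mathsf EB_T-\gamma P\sum_{t=1}^T\mathsf Ew_t\|\lesssim_{pr}\sqrt T$. Hence
$$\mathsf EB_T(z_\circ)\ge p_\circ\sum_{t=1}^T\mathsf Ew_t(s_\circ)-C_\Theta\sqrt T.$$
Since $Q_t\ge\tilde Q_t$,
$$w_t(s_\circ)\ge\max_{a\in\mathcal A_\circ}\tilde\Delta_t(s_\circ,a)-\tilde\Delta_t(s_\circ,\pi^\star(s_\circ))-\kappa.$$
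For $C_\Theta\le t\le T$ we have $\alpha_t\ge c_0\bar T^{-\omega}/2$. Also $\kappa\le\frac14v\sqrt{c_0}\,\bar T^{-\omega/2}$. For these $t$, (18) and Lemma 5 give
$$\mathsf Ew_t(s_\circ)\ge\tfrac34v\sqrt{\alpha_t}-\kappa-C_\Theta\alpha_t\ge\tfrac14v\sqrt{c_0}\,\bar T^{-\omega/2}-C_\Theta\alpha_t.$$
Sum over $t$ and apply Lemma 6. With probability at least $1-1/n$,
$$B_n(z_\circ)\ge B_T(z_\circ)\ge\tfrac14p_\circ v\sqrt{c_0}\,\bar T^{1-\omega/2}-C_\Theta\sqrt{\bar T\log n}.$$
Because $1-\omega/2>1/2$ and $p_\circ v\gtrsim_{pr}1$, Young's inequality bounds the subtracted term by half of the main term plus $L_n$. ∎

## Appendix D. Proof of Proposition 2

**Step 1: reduction to a weighted sum.** Apply (18) with $p=2\log n$ and Markov's inequality. With probability at least $1-1/n$, the sum $\sum_{t=1}^n\tilde\Delta_t$ is within $L_nn^{1-\omega}$ of
$$\sum_{t=1}^nM_t=\sum_{j<n}W_j\varepsilon_j,\qquad W_j=\alpha_j\sum_{t=j+1}^n\Gamma_{j+1:t-1}.$$

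**Step 2: the weights.** By (17), $\|W_j\|\lesssim_{pr}1$. Direct computation gives
$$I-GW_j=\Gamma_{j+1:n}-\sum_{t=j+1}^n(\alpha_j-\alpha_t)G\,\Gamma_{j+1:t-1},$$
$$W_j-W_{j+1}=\Big(\frac{\alpha_j}{\alpha_{j+1}}-1\Big)W_{j+1}+\alpha_j(I-GW_{j+1}).$$
Since $\alpha_j-\alpha_t\le\alpha_j(t-j)/(j+1)$, the first identity and (17) give $\|I-GW_j\|\lesssim_{pr}\Pi_{j,n}+(j+1)^{\omega-1}$. Therefore
$$\sum_{j<n}\|W_j-G^{-1}\|\lesssim_{pr}n^\omega,\qquad\sum_{j<n}\|W_j-W_{j+1}\|\lesssim_{pr}\log n.\tag{20}$$

**Step 3: coupling.** The successor states seen at successive visits to a pair $z$ are i.i.d., and these sequences are independent across $z$. Coordinate $z$ of $\sum_{i<j}\varepsilon_i$ is therefore a centered random walk evaluated at the visit count $n_j(z)=\#\{i<j:z_i=z\}$. Its steps are bounded by $H$ and have variance $\sigma^2(z)$.

By Skorokhod's theorem, we may embed these walks in independent Brownian motions $\beta_z$. The embedding times have i.i.d. increments of mean $\sigma^2(z)$, each bounded by a Brownian exit time from $[-H,H]$. With probability at least $1-C_\Theta/n$, the following hold for all $z$ and all $j,k\le n$:

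- the $k$-th embedding time is within $C_\Theta\sqrt{n\log n}$ of $k\sigma^2(z)$, by Bernstein's inequality;
- $|n_j(z)-j\mu(z)|\le C_\Theta\sqrt{n\log n}$, by the Poisson equation of Lemma 4 and Azuma's inequality.

The Brownian modulus of continuity then gives, with probability at least $1-C_\Theta/n$,
$$\max_z\max_{j\le n}\Big|\sum_{i<j}\varepsilon_i(z)-\beta_z\big(j\mu(z)\sigma^2(z)\big)\Big|\le L_nn^{1/4}.$$
By summation by parts and (20), $n^{-1/2}\sum_jW_j\varepsilon_j$ is on this event within $L_nn^{-1/4}$ of a centered Gaussian vector with covariance $\Sigma_n=n^{-1}\sum_jW_j\Sigma_\varepsilon W_j^\top$.

**Step 4: comparison of Gaussians.** By (20), $\|\Sigma_n-\Sigma_\infty\|\lesssim_{pr}n^{\omega-1}$. As $\Sigma_\infty\succeq c_\Theta I$, Pinsker's inequality gives the same bound for the total variation distance between the two Gaussian laws. Nazarov's inequality converts the errors of Steps 1 and 3 into $L_n(n^{1/2-\omega}+n^{-1/4})$. Finally, $n^{-1/4}\le n^{\omega-1}+n^{1/2-\omega}$. ∎

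## Appendix E. The hard instance

**Lemma 7.** *The instance $\mathcal M(f,\kappa)$ has $\pi^\star\equiv1$ and gap $\kappa$, attained at $s_\circ=0$ with $\mathcal A_\circ=\mathcal A$. It satisfies A2 and A5 with $t_{\rm mix}=\lceil2H\rceil$, $\mu_{\min}=1/(3A^2H)$ and an absolute $\sigma_0$. For an absolute $c_1>0$,*
$$v\ge v_f:=c_1\sqrt{H\log A/f}.$$
*If $f=1/H$, then $\Sigma_\infty(z,z)\asymp A^2H^3$ for all $z$.*

*Proof.* Write $q=1/H=1-\gamma$.

**Values.** Under the policy that always plays action $1$, the states $1,\dots,A$ have equal values. Any other action loses $\kappa$ at state $0$ and $1/2$ elsewhere, so this policy is optimal. The function $y=V^\star-H/2$ satisfies
$$y_0=\frac{1-q}{1+q}\,y_1,\qquad y_\dagger=\frac\gamma{1+\gamma}\,y_0,\qquad qy_1+\gamma f(y_1-y_0)+\gamma q(y_1-y_\dagger)=\frac12.$$
Hence $H/5\le y_1\le H/2$, $y_1-y_0\asymp1$ and $y_1-y_\dagger\asymp y_0-y_\dagger\asymp H$. It follows that $\sigma^2(0,a)\asymp1$, and $\sigma^2(s,a)\asymp H$ for $s\ne0$.

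**The behavior chain.** Every pair leads to state $0$ with probability at least $q$. This Doeblin condition gives the stated $t_{\rm mix}$. The balance equations give
$$\mu_1:=\mu(i,a)=\frac1{2A^2(1+f+q)},\qquad\mu_0:=\mu(0,a)=2A(f+q)\mu_1,\qquad\mu(\dagger,a)=A\mu_1.$$

**The bound on $v$.** For $a\ne b$, let $u=\mathbf e_{0,a}-\mathbf e_{0,b}$ and $u'=\mathbf e_{a,1}-\mathbf e_{b,1}$. Then
$$u^\top G=\mu_0\big(u-\tfrac\gamma2u'\big)^\top,\qquad u'^\top G=\chi\,u'^\top,\qquad\chi=\mu_1\big(q+\gamma(f+q)\big)\le\min\{\mu_0,3f\mu_1\}.\tag{21}$$
So $u^\top e^{-xG}=e^{-\mu_0x}u^\top+k(x)u'^\top$, where
$$k(x)=\frac{\gamma\mu_0}2\int_0^xe^{-\mu_0x'-\chi(x-x')}dx'\ge\frac\gamma2e^{-\chi x}(1-e^{-\chi x}).$$
Consequently
$$\operatorname{Var}(u^\top Z)\ge\mu_1\sigma^2(a,1)\int_0^\infty k(x)^2dx\gtrsim\mu_1H/\chi\gtrsim H/f.$$
Sudakov's minoration states that $A$ centered jointly Gaussian variables at pairwise $L^2$ distance at least $x$ have expected maximum $\gtrsim x\sqrt{\log A}$. This gives $v\ge v_f$.

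**The covariance.** Let $f=q$ and $R=(I-\gamma P^\star)^{-1}$. Then
$$\Sigma_\infty(z,z)=\sum_{z'}R(z,z')^2\,\sigma^2(z')/\mu(z').$$
The rows of $R$ sum to $H$ and $\sigma^2/\mu\lesssim A^2H$, which gives the upper bound. From any pair, the next visit to state $0$ occurs at a time $\tau$ with $\mathsf E\gamma^\tau\ge\gamma/(1+\gamma)$. The optimal policy then moves to state $1$ with probability $1/2$, and stays there for an expected discounted time of at least $H/3$. Hence $R(z,(1,1))\gtrsim H$, which gives the lower bound. ∎

*Proof of Theorem 3(b).* By Lemma 7, $\Theta$ depends only on $H$, $A$ and the step sizes. Let $u_a=\mathbf e_{0,a}-\mathbf e_{0,1}$ and $u_a'=\mathbf e_{a,1}-\mathbf e_{1,1}$.

**Step 1: overestimation at state $0$ does not affect the differences between its actions.** By (21), $u_a^\top\Gamma_{i+1:j-1}$ is a combination of $u_a^\top$ and $u_a'^\top$ with coefficients $\lesssim\Pi_{i,j}$. Both $u_a^\top D_\mu P\varphi_i$ and $u_a'^\top D_\mu P\varphi_i$ are bounded multiples of $\varphi_i(a)-\varphi_i(1)$, because the terms in $\varphi_i(0)$ and $\varphi_i(\dagger)$ cancel.

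The gap at the states $a=1,\dots,A$ is $1/2$, so
$$\varphi_i(a)\le(2\|\Delta_i\|-1/2)_+\le2\|\Delta_i\|^2.$$
By (16) and (17), $\mathsf E|u_a^\top N_j|\lesssim_{pr}\alpha_j$. Combining this with (18) and Lemma 5, we find $t_1=t_1(\Theta)$ such that
$$\mathsf E\max_au_a^\top\Delta_j\ge\tfrac12v_f\sqrt{\alpha_j}\qquad(j\ge t_1).\tag{22}$$

**Step 2: the choice of $f$.** Put $f_*=c_1^2\alpha_tH\log A/(16\kappa^2)$.

If $f_*<1/H$, take $f=1/H$. Then (22) gives $\mathsf E\|\Delta_t\|\gtrsim H\sqrt{\alpha_t\log A}$. In this case that quantity is $\gtrsim H^2\alpha_t\log A/\kappa$, so the claim holds.

If $f_*\ge1/H$, take $f=\min\{1/4,f_*\}$, so that $\kappa\le\frac14v_f\sqrt{\alpha_t}$. Since $\varphi_j(0)\ge\max_au_a^\top\Delta_j-\kappa$, (22) gives $\mathsf E\varphi_j(0)\ge\frac14v_f\sqrt{\alpha_t}$ for $t_1\le j<t$. All terms of $N_t$ are non-negative, and
$$\sum_{t_1\le j<t}\alpha_j\Gamma_{j+1:t-1}=(I-\Gamma_{t_1:t-1})G^{-1}.$$
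Therefore
$$\mathsf EN_t\ge\tfrac14v_f\sqrt{\alpha_t}\,(I-\Gamma_{t_1:t-1})\,o,\qquad o=\gamma(I-\gamma P^\star)^{-1}P\mathbf 1_{\{0\}}.$$
Here $o\le H$ is the expected discounted number of visits to state $0$ under $\pi^\star$. Started from the pair $(1,1)$, the chain avoids $\dagger$ for $k$ steps with probability at least $\gamma^k$. It then moves to $0$ with probability at least $f$. So
$$o(1,1)\ge\sum_{k\ge0}\gamma^{2k+1}f\ge fH/3.$$
By (18), for $t\ge t_0(\Theta)$,
$$\mathsf E\Delta_t(1,1)\ge\tfrac14v_f\sqrt{\alpha_t}\Big(\frac{fH}3-H\|\Gamma_{t_1:t-1}\|\Big)-C_\Theta\alpha_t\gtrsim H^{3/2}\sqrt{f\alpha_t\log A}.$$
As $f\ge1/H$, the right side is at least $H\sqrt{\alpha_t\log A}$. As $f=\min\{1/4,f_*\}$, it is also $\gtrsim\min\{H^{3/2}\sqrt{\alpha_t\log A},\ H^2\alpha_t\log A/\kappa\}$. ∎
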